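\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,esint}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemme}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{hyp}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\vr}{\varrho}
\newcommand{\vp}{\varphi}
\newcommand{\ep}{\varepsilon}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Wardrop equilibria: how many turns do the drivers have to make?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Hatchi's continuous limit of dense congested networks, drivers follow generalized curves, which may use several street directions at the same instant. We ask whether a long-term equilibrium needs this infinite zigzagging. We first compute the least possible mean number of turns in terms of the directional flows. For straight streets in a convex domain, we bound the mean number of interior turns by the $L^2$ norm of the demand, independently of the congestion law. A bound of the same kind holds on finite cartesian grids, uniformly in the mesh. For Lipschitz direction fields and power costs of exponent $q\le2$, in any dimension, we show that some equilibrium has a density of turns in $L^2_{\loc}$. The reason is that each term of the associated degenerate anisotropic PDE lies separately in $L^2_{\loc}$. Counterexamples show that neither the Lipschitz condition nor the bound on $q$ can be dropped.
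\end{abstract}

\section{Introduction}

Wardrop's equilibria \cite{W} on a congested network solve a convex problem \cite{BMW}. Its limit for increasingly dense networks was studied by Baillon and Carlier \cite{BaC} for square grids and by Hatchi \cite{H0,H} for general systems of directions. In the limit, a driver may cross a square grid diagonally, which on the grid itself means turning at almost every corner. The cost does not see turns, and it determines the traffic on each street but not the individual routes. So it is natural to ask how many turns the equilibrium traffic forces on the drivers.

\subsection{Presentation of the model and of the question}

We use the long-term model of \cite{H}, with the volume coefficients absorbed in the costs. Let $\Omega\subset\RR^d$, $d\ge2$, be a bounded Lipschitz domain.

\textbf{Streets and marginals:} The street directions are unit vector fields $v_1,\dots,v_N$ on $\Ob$. The travel time per unit length in direction $v_k$ under a flow $m$ is $g_k(x,m)$, and $G_k(x,m)=\int_0^m g_k(x,t)\,dt$. Origins and destinations are given by probability measures $f_-$ and $f_+$. Since common mass can stay in place, we take them mutually singular. We set $f=f_+-f_-$.

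\textbf{Routes:} A generalized curve is a pair $(\gamma,\rho)$, where $\gamma:[0,1]\to\Ob$ is Lipschitz, $\rho\in L^1([0,1],\RR_+^N)$ and $\dot\gamma=\sum_k\rho_kv_k(\gamma)$. We parametrize it so that $\sum_k\rho_k$ is a positive constant. Let $\mathcal Q(f_-,f_+)$ be the set of probability measures on generalized curves under which $\gamma(0)$ has law $f_-$ and $\gamma(1)$ has law $f_+$. Each such $Q$ generates flows $\vr_k^Q$, defined by
\[
\int\vp\,d\vr_k^Q=\iint_0^1\vp(\gamma(t))\rho_k(t)\,dt\,dQ(\gamma,\rho).
\]

\textbf{Equilibria:} Flows are always extended by zero outside $\Omega$. Consider the Beckmann problem
\begin{equation}\label{B}
\min_{\vr\in L^1(\Omega,\RR^N_+)}\Big\{\sum_k\int_\Omega G_k(x,\vr_k)\,dx\ :\ -\dv\sum_k\vr_kv_k=f\text{ in }\mathcal D'(\RR^d)\Big\}.
\end{equation}
Under Assumption \ref{A1} below it has a unique solution, denoted by $\vr$ from now on. An \emph{equilibrium} is a $Q\in\mathcal Q(f_-,f_+)$ with $\vr^Q=\vr$. In the setting of \cite{H}, these are the solutions of the limit problem on generalized curves \cite[Section 2]{H}.

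\begin{defi}
A time $t\in(0,1)$ is a \emph{turn} of $(\gamma,\rho)$ unless there is a $k$ such that $\rho_j=0$ a.e.\ near $t$ for all $j\ne k$. The \emph{turn measure} of $Q$ is
\[
\tau_Q(A)=\int\#\{t: t\text{ is a turn and }\gamma(t)\in A\}\,dQ(\gamma,\rho).
\]
\end{defi}

The turns form a closed subset of $(0,1)$. On each component of its complement, called a \emph{leg}, $\gamma$ follows an integral curve of a single $v_k$. Thus a curve with finitely many turns is an ordinary itinerary along streets, and $\tau_Q(\Ob)$ is the mean number of turns. By contrast, the curves built by Moser's method in \cite{H} have $\rho_k$ proportional to the regularized $k$-th flow. They turn at every instant at which two of these flows are positive.

\subsection{Assumptions and results}

The first assumption is in force throughout.

\begin{hyp}\label{A1}
The $v_k$'s are continuous and $\max_k v_k(x)\cdot z\ge c_0|z|$ for some $c_0>0$. The $g_k$'s are continuous, nonnegative, strictly increasing in $m$, and tend to $+\infty$ with $m$, uniformly in $x$. The value of \eqref{B} is finite.
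\end{hyp}

We will see that turns are governed by the distributions
\[
\mu_k:=\dv(\vr_kv_k),\qquad \sum_k\mu_k=-f.
\]
The least turn measure of an equilibrium is $\frac12(\sum_k|\mu_k|-|f|)$ (Theorem \ref{formula}). So we have to estimate each $\mu_k$ when only their sum is given. We do this in two situations.

\begin{hyp}[straight streets]\label{A2}
$\Omega$ is convex, the $v_k$'s and $g_k$'s do not depend on $x$, and $f\in L^2(\Omega)$.
\end{hyp}

In this case $\sum_k\|\mu_k\|_{L^2(\Omega)}^2\le\|f\|^2_{L^2}$, whatever the congestion law (Theorem \ref{straight}). There is a discrete version (Theorem \ref{grid}). For instance, let half of the nodes of a box in $\mathbb Z^d$ be origins and the other half destinations, with equal weights and in any arrangement. Then some equilibrium has at most $\sqrt d-1$ turns per driver on average.

\begin{hyp}[curved streets]\label{A3}
The $v_k$'s are Lipschitz and $g_k(x,m)=a_k(x)m^{q-1}+\delta_k(x)$, where $1<q\le2$ and $a_k>0$, $\delta_k\ge0$ are Lipschitz on $\Ob$. Moreover, either $f\in L^s(\Omega)$ for some $s>d$, or $q=2$ and $f\in L^2(\Omega)$.
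\end{hyp}

These directions and costs include the model example of \cite{H}, where $v_k\in C^1$ and $q<d/(d-1)$. Our main result is that $\mu_k\in L^2_{\loc}(\Omega)$ in this case (Theorem \ref{curved}). Hence, in a suitable equilibrium, almost every driver turns finitely many times in each compact subset of $\Omega$.

To our knowledge the number of turns has not been studied in these models. The closest regularity results are of three kinds. First, Brasco and Carlier \cite{BC} and Hatchi \cite{H} prove local Sobolev regularity of the flows for constant directions, power costs with $q\le 2$ and $f\in W^{1,q}_{\loc}$. Variable directions are left open in \cite{H}. We neither prove nor need full Sobolev regularity, only the derivative of each flow along its own streets. Second, for $f\in L^2$, Cianchi and Maz'ya \cite{CM} and Antonini, Cianchi, Ciraolo, Farina and Maz'ya \cite{ACCFM} show that the total flux is in $H^1$. Their operators have a bounded ellipticity ratio, which ours do not. Theorem \ref{straight} combines the boundary identity behind such results \cite{Gr} with the classical idea of an acute angle between monotone operators \cite{Br}. Third, Lipschitz estimates for the dual problem are known for coordinate directions; see Bousquet, Brasco, Leone and Verde \cite{BBLV} and, for general growth, \cite{LOS}. We will need one for variable directions, and we prove it.

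Section 2 establishes the formula for the least turn measure. Sections 3 and 4 treat straight and curved streets respectively. Section 5 contains the counterexamples.

\section{Equivalence with a bound on the directional divergences}

Let $U$ be either $\Omega$ or $\RR^d$. The second choice also counts the turns made on $\partial\Omega$.

\begin{theo}\label{formula}
There is an equilibrium whose turn measure is locally finite in $U$ if and only if all the $\mu_k$'s are Radon measures in $U$. Every such equilibrium satisfies
\begin{equation}\label{tau}
\tau_Q\ge\frac12\Big(\sum_k|\mu_k|-|f|\Big)\quad\text{in }U,
\end{equation}
and one of them achieves equality.
\end{theo}

We use Smirnov's theorem \cite[Theorem C]{S} (see also \cite{PS}) in the following form. Let $T$ be a finite, compactly supported $\RR^n$-valued measure on $\RR^n$ whose divergence is a finite measure. Then there is a positive measure $\pi$ on Lipschitz curves $\Gamma:[0,1]\to\RR^n$, under which $\Gamma(0)$ and $\Gamma(1)$ are distributed as $(\dv T)_+$ and $(\dv T)_-$, such that $T'=\int\Gamma_\#(\dot\Gamma\,dt)\,d\pi$ satisfies
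\[
|T'|=\int\Gamma_\#(|\dot\Gamma|\,dt)\,d\pi,\qquad |T|=|T'|+|T-T'|.
\]
In particular $|T'|\le|T|$, and $\pi$-a.e.\ curve stays in the support of $T$ and moves in the direction $dT/d|T|$.

\begin{proof}
\textbf{Step 1: the lower bound.} Let $Q$ be an equilibrium with $\tau_Q$ locally finite in $U$. Let $\alpha_k$ and $\beta_k$ be the mean counting measures of the initial and final points of the legs of direction $k$. A turn begins at most one leg and ends at most one, so
\[
\sum_k\alpha_k\le\tau_Q+f_-,\qquad\sum_k\beta_k\le\tau_Q+f_+.
\]
For $\vp\in C^1_c(U)$, almost every curve has finitely many turns in the support of $\vp$. Integrating leg by leg, we get
\[
\langle\mu_k,\vp\rangle=-\iint_0^1\nabla\vp(\gamma)\cdot v_k(\gamma)\rho_k\,dt\,dQ=\int\vp\,d(\alpha_k-\beta_k).
\]
So $\mu_k$ is a measure in $U$ and \eqref{tau} holds.

\textbf{Step 2: one layer for each direction.} Assume conversely that the $\mu_k$'s are Radon measures in $U$. We use a continuous form of the network expansion by which turn penalties are usually handled \cite{Cw}. If $U=\RR^d$, let $\omega=1$. If $U=\Omega$, choose $\omega\in C^1(\RR^d)$, positive in $\Omega$ and zero outside, with $\int_\Omega\omega\,d|\mu_k|<\infty$ for all $k$. A sum of bump functions with small coefficients will do.

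Let $(\mathbf e_k)$ be the canonical basis of $\RR^N$, and set $\iota_0(x)=(x,0)$ and $\iota_k(x)=(x,\omega(x)\mathbf e_k)$. Define a vector measure on $\RR^{d+N}$ by
\[
\langle T,\Phi\rangle=\sum_k\int_\Omega\Phi(\iota_k)\cdot(D\iota_k\,v_k)\,\vr_k\,dx+\sum_k\int_U\int_0^{\omega(x)}\Phi(x,y\mathbf e_k)\cdot(0,\mathbf e_k)\,dy\,d\mu_k(x).
\]
Its $2N$ pieces are finite and mutually singular. The first $N$ are carried by the layers $\iota_k(\Omega)$, and the others by
\[
\Sigma=\{(x,y\mathbf e_k):x\in U\cap\Ob,\ 0<y<\omega(x),\ 1\le k\le N\}.
\]
For smooth $\Psi$, set $\psi_k=\Psi\circ\iota_k-\Psi\circ\iota_0$. Then $\int_U\psi_k\,d\mu_k=-\int\vr_kv_k\cdot\nabla\psi_k$. When $U=\Omega$, this follows from $|\psi_k|\le C\omega$ by truncating the small values of $\psi_k$ and using dominated convergence. Hence
\[
\langle T,\nabla\Psi\rangle=\sum_k\int\vr_kv_k\cdot\nabla(\Psi\circ\iota_0)=\int\Psi\circ\iota_0\,df.
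\]
Smirnov's theorem gives a probability measure $\pi$ on curves going from $(\iota_0)_\#f_-$ to $(\iota_0)_\#f_+$.

Let $\gamma$ be the projection of $\Gamma$ on $\RR^d$. It is nonconstant for $\pi$-a.e.\ $\Gamma$, because $f_-\perp f_+$. Set $\rho_k=|\dot\gamma|\mathbf 1_{\{\Gamma\in\iota_k(\Omega)\}}$. Since $\Gamma$ follows the direction of $T$, we have $\dot\gamma=\sum_k\rho_kv_k(\gamma)$ and $\sum_k\rho_k=|\dot\gamma|$. Reparametrizing $\gamma$ at constant speed, we obtain $Q\in\mathcal Q(f_-,f_+)$, and $|T'|\le|T|$ gives $\vr^Q_k\le\vr_k$. Now $\vr^Q$ is admissible in \eqref{B} and the $G_k$'s are strictly increasing. So $\vr^Q=\vr$ and $Q$ is an equilibrium.

\textbf{Step 3: counting the turns.} A time $t$ of the new parametrization corresponds to a maximal interval $[a,b]$, possibly a point, on which the projection of $\Gamma$ is a constant $x$. Suppose that $x\in U$. On $[a,b]$, $\Gamma$ stays in the star formed by the $N$ segments $[\iota_0(x),\iota_k(x)]$, each of length $\omega(x)>0$.

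If $t>0$, then $\Gamma$ meets the layers at times arbitrarily close to $a$, so $\Gamma(a)=\iota_j(x)$ for some $j$. This point is at positive distance from the other layers, so only direction $j$ is used just before $t$. Likewise, if $t<1$, then $\Gamma(b)=\iota_k(x)$ for some $k$, and only direction $k$ is used just after $t$.

If $t$ is a turn, then $j\neq k$, and $\Gamma$ covers a length at least $2\omega(x)$ in $\Sigma$ during $[a,b]$. If $t\in\{0,1\}$, then $\Gamma$ joins the center and a tip of the star, and the length is at least $\omega(x)$. Therefore, for $0\le\vp\in C_c(U)$,
\[
\int\vp\,d(2\tau_Q+|f|)\le\int_\Sigma\frac{\vp(x)}{\omega(x)}\,d|T|=\sum_k\int\vp\,d|\mu_k|.
\]
Together with Step 1, this gives equality in \eqref{tau}.
\end{proof}

\section{Estimates when the $v_k$'s are constant}

\subsection{The continuous model}

\begin{theo}\label{straight}
Under Assumption \ref{A2},
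\begin{equation}\label{L2}
\sum_k\|v_k\cdot\nabla\vr_k\|^2_{L^2(\Omega)}\le\|f\|^2_{L^2(\Omega)},
\end{equation}
and some equilibrium satisfies $\tau_Q(\Omega)\le\frac12\sqrt{N|\Omega|}\,\|f\|_{L^2}-1$. It can be chosen with $\tau_Q(\Ob)<\infty$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\partial\Omega$ is smooth, with principal curvatures at least $\kappa>0$. Then, for a constant $K$ depending only on the directions,
\[
\tau_Q(\Ob)\le\tfrac12\big(N|\Omega|+K^2|\partial\Omega|/\kappa\big)^{1/2}\|f\|_{L^2}-1.
\]
\item[(b)] For some $q>1$, $f\in L^q(\Omega)$ and $C^{-1}m^q-C\le G_k(m)\le C(m^q+1)$.
\end{enumerate}
\end{theo}

\begin{proof}
Write $X_k=v_k\cdot\nabla$.

\textbf{Step 1: the smooth case.} Let $\Omega$ be smooth and convex. Let $\phi_k$ be smooth functions with $\phi_k'>0$ and $\phi_k(0)=0$. Given $u\in C^\infty(\Ob)$, set $m_k=\phi_k(X_ku)$ and $\sigma=\sum_km_kv_k$, and suppose that $\sigma\cdot\nu=0$ on $\partial\Omega$. By \cite[Theorem 3.1.1.1]{Gr},
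\[
\int_\Omega(\dv\sigma)^2=\int_\Omega\operatorname{tr}\big((D\sigma)^2\big)+\int_{\partial\Omega}\mathrm{II}(\sigma,\sigma),
\]
where $\mathrm{II}\ge0$ is the second fundamental form. Moreover
\[
\operatorname{tr}\big((D\sigma)^2\big)=\sum_{j,k}X_km_j\,X_jm_k=\sum_{j,k}\phi_j'(X_ju)\,\phi_k'(X_ku)\,(X_jX_ku)^2.
\]
All the terms are nonnegative. Keeping those with $j=k$, we get
\begin{equation}\label{smooth}
\sum_k\int_\Omega(X_km_k)^2+\int_{\partial\Omega}\mathrm{II}(\sigma,\sigma)\le\int_\Omega(\dv\sigma)^2.
\end{equation}
At each point, the vectors $\operatorname{sign}(m_k)v_k$ with $m_k\ne0$ have a positive scalar product with $\nabla u$, so their convex hull misses $0$. Let $1/K$ be the least nonzero distance from $0$ to the convex hull of a subset of $\{\pm v_1,\dots,\pm v_N\}$. Then $\sum_k|m_k|\le K|\sigma|$. If $\mathrm{II}\ge\kappa>0$, then \eqref{smooth} and the Cauchy--Schwarz inequality give
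\begin{equation}\label{mass}
\begin{aligned}
\sum_k|\dv(\mathbf 1_\Omega m_kv_k)|(\RR^d)&\le\sum_k\int_\Omega|X_km_k|+K\int_{\partial\Omega}|\sigma|\\
&\le\big(N|\Omega|+K^2|\partial\Omega|/\kappa\big)^{1/2}\|\dv\sigma\|_{L^2}.
\end{aligned}
\end{equation}

\textbf{Step 2: approximation.} Let $\eta_n$ be a mollifier supported in $B_{1/n}$. Take smooth convex domains $\Omega_n\supset\Omega+B_{2/n}$ converging to $\Omega$; in case (a), take dilates of $\Omega$. Let $M_n$ be a bound for the functions $\eta_n\star\vr_k$. For $m\in\RR$, set
\[
\underline G_{k,n}(m)=\min_{m'\ge0}\{G_k(m')+n|m-m'|\}.
\]
This function is convex, Lipschitz, and positive except at $0$. As $n\to\infty$ it increases to $G_k$, extended by $+\infty$ for $m<0$. Mollify it at a small scale, translate a minimum point back to $0$, and add a small multiple of $m^2$. We obtain a smooth $G_{k,n}$, whose second derivative lies between two positive constants, such that
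\[
G_{k,n}'(0)=0,\qquad G_{k,n}\ge\underline G_{k,n}-\tfrac1n\ \text{ on }\RR,\qquad G_{k,n}\le G_k+\tfrac1n\ \text{ on }[0,M_n].
\]
Let $\phi_{k,n}=(G_{k,n}')^{-1}$. The equation $-\dv\sum_k\phi_{k,n}(X_ku_n)v_k=\eta_n\star f$ in $\Omega_n$, with zero normal flux, is uniformly elliptic and has smooth data. So it has a solution $u_n\in C^\infty(\Ob_n)$ \cite[Chapter 10]{LU}. By convexity, the flows $m_k^n=\phi_{k,n}(X_ku_n)$ minimize $\sum_k\int_{\Omega_n}G_{k,n}$ under their divergence constraint. Comparing them with $\eta_n\star\vr_k$ and using Jensen's inequality, we find
\[
\sum_k\int_{\Omega_n}\underline G_{k,l}(m^n_k)\le\sum_k\int_\Omega G_k(\vr_k)+\frac Cn\qquad\text{for }n\ge l.
\]
Since $\underline G_{k,l}(m)\ge(l|m|-C_l)_+$, the $m^n_k$ are equi-integrable. By lower semicontinuity, and then letting $l\to\infty$, any weak $L^1$ limit point is nonnegative and solves \eqref{B}. Hence $m^n\rightharpoonup\vr$. We can now pass to the limit in \eqref{smooth} and \eqref{mass}. This gives \eqref{L2}. Since $|f|(\Omega)=2$, Theorem \ref{formula} gives the bound on $\tau_Q(\Omega)$ and case (a).

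\textbf{Step 3: case (b).} Let $p=q/(q-1)$, $G_k^*(t)=\sup_{m\ge0}(tm-G_k(m))$ and $F(z)=\sum_kG_k^*(v_k\cdot z)$. Then $F\geq0$, and $1+F(z)$ is comparable to $1+|z|^p$. By duality \cite[Section 3]{H}, $\vr_k=(G_k^*)'(X_ku)$, where $u$ minimizes $\int_\Omega (F(\nabla u)-fu)$ on $W^{1,p}(\Omega)$. In particular $\vr_k\le C(1+F(\nabla u))$.

Assume that $0\in\Omega$, and let $\frac12<\lambda<1$. The competitor $u_\lambda(x)=u(\lambda x)/\lambda$ satisfies $\|u_\lambda-u\|_{L^p}\le C(1-\lambda)$, so
\[
\int_{\Omega\setminus\lambda\Omega}F(\nabla u)\le(\lambda^{-d}-1)\int_{\lambda\Omega}F(\nabla u)+\int_\Omega f(u-u_\lambda)\le C(1-\lambda).
\]
Thus $\int_{\Omega\setminus\lambda\Omega}\vr_k\le C(1-\lambda)$. Take a cutoff $\chi_\lambda\in C_c^\infty(\Omega)$, equal to $1$ on $\lambda\Omega$, with $|\nabla\chi_\lambda|\le C/(1-\lambda)$. By \eqref{L2}, $\dv(\chi_\lambda\vr_kv_k)$ stays bounded in $L^1(\RR^d)$ as $\lambda\to1$. So $\mu_k$ is a finite measure on $\RR^d$ and Theorem \ref{formula} applies.
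\end{proof}

\subsection{The cartesian network}

Let $V\subset\mathbb Z^d$ be a product of finite intervals. The arcs are the pairs $(x,e)$ with $x,x+e\in V$ and $e\in\{\pm e_1,\dots,\pm e_d\}$. The travel time on $(x,e)$ is $g_e(m)$, where $g_e$ is continuous, positive and strictly increasing. Let $f_\pm$ be probabilities on $V$ with disjoint supports. As in \cite[Definition 1.1]{H}, an equilibrium is a distribution of paths from $f_-$ to $f_+$ that uses only shortest paths and induces an optimal transport plan, both for the travel times it creates.

\begin{theo}\label{grid}
Some equilibrium has a mean number of turns at most
\[
\tfrac12\sqrt{d\,\#V}\,\|f\|_{\ell^2}-1.
\]
If $f_\pm\le M/\#V$, this is at most $\sqrt{dM/2}-1$, for all $V$ and all $g_e$.
\end{theo}

\begin{proof}
Let $m(x,e)\ge0$ minimize $\sum_{(x,e)}\int_0^{m(x,e)}g_e$ among flows from $f_-$ to $f_+$. The Lagrange multiplier $u$ satisfies $u(x+e)-u(x)\le g_e(m(x,e))$, with equality on the arcs in use. So the flow has no cycle, and any decomposition of it into paths from $f_-$ to $f_+$ is an equilibrium. Moreover $\sigma_i(x)=m(x,e_i)-m(x+e_i,-e_i)$ is a nondecreasing function of $D_iu(x)=u(x+e_i)-u(x)$, and this function does not depend on $x$.

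Set $m=0$ and $\sigma_i=0$ on missing arcs, and $A_i(x)=\sigma_i(x)-\sigma_i(x-e_i)$. Then $\sum_iA_i=-f$. For $i\neq j$, summation by parts gives
\[
\sum_{x\in\mathbb Z^d}A_iA_j=\sum_{x\in\mathbb Z^d}D_j\sigma_i\,D_i\sigma_j.
\]
If the square spanned by $e_i,e_j$ at $x$ lies in $V$, both factors on the right are nonnegative multiples of $D_iD_ju(x)$. Otherwise two parallel sides of the square are missing, and one factor is zero. Hence $\sum_i\|A_i\|^2_{\ell^2}\le\|f\|^2_{\ell^2}$.

Let $\mu_e(x)=m(x,e)-m(x-e,e)$. Since opposite arcs are never both used, $\mu_{e_i}$ and $\mu_{-e_i}$ are the increments of $\max(\sigma_i,0)$ and $\min(\sigma_i,0)$. So $|\mu_{e_i}|+|\mu_{-e_i}|=|A_i|$.

Now form a graph with nodes $(x,e)$ and $(x,0)$. Send the flow $m(x,e)$ from $(x,e)$ to $(x+e,e)$, and the signed flow $\mu_e(x)$ from $(x,0)$ to $(x,e)$. This is an acyclic flow from $f_-$ to $f_+$, both placed on the nodes $(x,0)$. Decompose it into paths and project them on $V$. A path whose projection has $n$ turns uses at least $2(n+1)$ edges of the second kind. So the mean of $2(n+1)$ is at most $\sum_i\|A_i\|_{\ell^1}\le\sqrt{d\,\#V}\,\|f\|_{\ell^2}$.
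\end{proof}

\section{Regularity when the $v_k$'s are Lipschitz}

Under Assumption \ref{A3}, set $p=q/(q-1)\ge2$, $w_k=a_k^{-1/q}v_k$, $h_k=a_k^{-1/q}\delta_k$ and
\[
F(x,z)=\frac1p\sum_k\big(w_k(x)\cdot z-h_k(x)\big)_+^p.
\]
By Assumption \ref{A1}, $1+F(x,z)$ is comparable to $(1+|z|)^p$. In this section $X_k=w_k\cdot\nabla$. By duality \cite[Section 3]{H}, if $u$ minimizes $\int_\Omega (F(x,\nabla u)-fu)$ on $W^{1,p}(\Omega)$, then $\vr_kv_k=m_kw_k$, where
\begin{equation}\label{PDE}
m_k=(X_ku-h_k)_+^{p-1},\qquad-\sum_k\dv(m_kw_k)=f.
\end{equation}

The $X_k$'s no longer commute. The computation of Section 3 now produces terms such as $\int m_j[X_j,X_k]m_k$, and the commutator may point in a direction where the equation has no ellipticity. These terms have a Jacobian structure, so they can be controlled by half a derivative of each flow. Half a derivative is also what Lipschitz directions provide.

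\subsection{A separate estimate for each direction}

Let $\Lambda=(-\Delta)^{1/2}$ on $\RR^d$. We write $[a]^2=\langle a,\Lambda a\rangle$, where
\[
\langle a,\Lambda b\rangle=c_d\iint\frac{(a(x)-a(y))(b(x)-b(y))}{|x-y|^{d+1}}\,dx\,dy.
\]
We also write $J_{il}(a,b)=\partial_ia\,\partial_lb-\partial_la\,\partial_ib$. Both estimates in the next lemma are known.

\begin{lemme}
If $\beta$ is bounded and Lipschitz and $a,b\in H^1(\RR^d)$, then
\begin{align}
\|\Lambda(\beta a)-\beta\Lambda a\|_{L^2}&\le C\|\nabla\beta\|_\infty\|a\|_{L^2},\label{cald}\\
\Big|\int\beta\,J_{il}(a,b)\Big|&\le C\|\nabla\beta\|_\infty[a][b].\label{jac}
\end{align}
\end{lemme}

\begin{proof}
The first is Calder\'on's commutator theorem \cite{Ca}. For the second we recall the extension argument used by Brezis and Nguyen \cite{BN}. With $a_t=e^{-t\Lambda}a$ and $b_t=e^{-t\Lambda}b$, an integration by parts gives
\[
\frac d{dt}\int\beta J_{il}(a_t,b_t)=\int\Lambda a_t\,J_{il}(\beta,b_t)+\int\Lambda b_t\,J_{il}(a_t,\beta).
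\]
Integrate over $t>0$, and use $\|\nabla a_t\|_{L^2}=\|\Lambda a_t\|_{L^2}$ and $\int_0^\infty\|\Lambda a_t\|_{L^2}^2dt=\frac12[a]^2$.
\end{proof}

The next result requires no ellipticity and no relation between the vector fields.

\begin{theo}\label{separate}
Let $w_k$ and $h_k$ be any bounded Lipschitz vector fields and functions on $\RR^d$. Let $\phi_k$ be nondecreasing and $L$-Lipschitz, with $\phi_k(0)=0$. Let $B$ be a ball, $f\in L^2(B)$, and let $u\in H^1(B)$ solve
\[
-\sum_k\dv(m_kw_k)=f,\qquad m_k=\phi_k(\xi_k),\qquad\xi_k=X_ku-h_k.
\]
Set $E=1+\|u\|_{H^1(B)}+\|f\|_{L^2(B)}$. Then for each ball $B'\Subset B$ and each $k$,
\[
\|m_k\|_{H^{1/2}(B')}+\|\dv(m_kw_k)\|_{L^2(B')}\le CE,
\]
where $C$ depends only on $d,N,L,B,B'$ and the $W^{1,\infty}$ norms of the $w_k$'s and $h_k$'s.
\end{theo}

\begin{proof}
\textbf{Step 1: reduction to $u\in H^2_{\loc}$.} For $0<\ep\le L$, add $-\ep\Delta$ to the operator, and let $u^\ep\in u+H^1_0(B)$ be the solution with the same right-hand side. By difference quotients, $u^\ep\in H^2_{\loc}(B)$. Subtract the two equations and test with $u^\ep-u$:
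\[
\ep\int_B\nabla u^\ep\cdot\nabla(u^\ep-u)+\frac1L\sum_k\|m_k^\ep-m_k\|_{L^2}^2\le0.
\]
So $\|\nabla u^\ep\|_{L^2}\le\|\nabla u\|_{L^2}$ and $m_k^\ep\to m_k$ in $L^2$. The new equation has the same form as the old one, with $d$ more terms for which $w=e_i$, $h=0$ and $\phi(t)=\ep t$. It is therefore enough to prove the estimate when $u\in H^2_{\loc}(B)$. In that case $\xi_k,m_k\in H^1_{\loc}(B)$ and $\nabla m_k=\lambda_k\nabla\xi_k$, with $0\le\lambda_k\le L$.

\textbf{Step 2: half a derivative.} Let $0\le\eta\in C_c^\infty(B)$, and test the equation with $\eta\Lambda(\eta u)$. Since $\|\Lambda(\eta u)\|_{L^2}+\|m_k\|_{L^2}\le CE$, we get
\[
\sum_k\int\eta m_k\,w_k\cdot\Lambda\nabla(\eta u)\le CE^2.
\]
By \eqref{cald}, we may replace $w_k\cdot\Lambda\nabla(\eta u)$ by $\Lambda X_k(\eta u)$. Next, $X_k(\eta u)-\eta\xi_k=\eta h_k+uX_k\eta$ has $H^1$ norm at most $CE$. Hence
\begin{equation}\label{half}
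\sum_k\langle\eta m_k,\Lambda(\eta\xi_k)\rangle\le CE^2.
\end{equation}
Fix $k$, and write $m=m_k$ and $\zeta=L\xi_k-m_k$. Let a prime denote evaluation at $y$ instead of $x$. We have
\[
(\eta m-\eta'm')(\eta\zeta-\eta'\zeta')=\eta\eta'(m-m')(\zeta-\zeta')+(\eta-\eta')(\eta m\zeta-\eta'm'\zeta').
\]
The first term on the right is nonnegative, since $m$ and $\zeta$ are nondecreasing functions of $\xi_k$. Thus $\langle\eta m,\Lambda(\eta\zeta)\rangle\ge\int\eta m\zeta\,\Lambda\eta\ge-CE^2$. With \eqref{half}, this gives
\begin{equation}\label{H12}
\sum_k[\eta m_k]^2\le CE^2.
\end{equation}

\textbf{Step 3: one derivative along the streets.} Write $w_k^i$ for the components of $w_k$. Then
\[
X_jm_j\,X_km_k-X_km_j\,X_jm_k=\sum_{i,l}w_j^iw_k^l\,J_{il}(m_j,m_k).
\]
Apply \eqref{jac} with $\beta=\eta^2w_j^iw_k^l$, and \eqref{H12} with a cutoff equal to $1$ near the support of $\eta$. We obtain
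\begin{equation}\label{swap}
\int\eta^2X_jm_j\,X_km_k\ge\int\eta^2X_km_j\,X_jm_k-CE^2.
\end{equation}
Moreover,
\[
X_km_j\,X_jm_k=\lambda_j\lambda_k\,X_k\xi_j\,X_j\xi_k\ge-\frac{L^2}4(X_k\xi_j-X_j\xi_k)^2.
\]
The second derivatives of $u$ cancel in the difference
\[
X_k\xi_j-X_j\xi_k=(X_kw_j-X_jw_k)\cdot\nabla u-X_kh_j+X_jh_k,
\]
so its $L^2$ norm is at most $CE$. The left-hand side of \eqref{swap} is therefore at least $-CE^2$. Using this for all $j\ne k$, we get
\[
\sum_k\int\eta^2(X_km_k)^2\le\int\eta^2\Big(\sum_kX_km_k\Big)^2+CE^2\le CE^2,
\]
because $\sum_kX_km_k=-f-\sum_km_k\dv w_k$. Since $\dv(m_kw_k)=X_km_k+m_k\dv w_k$, the proof is complete.
\end{proof}

\subsection{Local boundedness of the flows}

For $p>2$, the function $t_+^{p-1}$ is only locally Lipschitz, so we need a bound on $\nabla u$. We first treat frozen coefficients, with a mixed Caccioppoli inequality in the spirit of \cite{BBLV}. We then compare on a sequence of small scales. Transferring level set estimates from frozen problems is an idea used by De Filippis and Mingione \cite{DM}.

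Fix $x_0\in\Omega$ and $0<\ep\le1$. Set $F_0=F(x_0,\cdot)$ and $\bar F(z)=F_0(z)+\ep(1+|z|^2)^{p/2}$.

\begin{lemme}\label{frozen}
Let $p>2$ and $\theta=1/(d+2)$. Let $\bar u$ be a local minimizer of $\int\bar F(\nabla\bar u)$ in a ball $B_R$, let $\bar P=1+F_0(\nabla\bar u)$, and suppose that $\fint_{B_R}\bar P\le E$. Then for every $\ell\ge0$,
\[
\fint_{B_{R/2}}|\nabla\bar P|\le\frac{CE}R,\qquad\sup_{B_{R/8}}\bar P\le\ell+CE^{1-\theta}\Big(\fint_{B_{R/4}}(\bar P-\ell)_+\Big)^\theta,
\]
with $C$ independent of $\bar u$, $x_0$, $\ep$, $R$, $E$ and $\ell$.
\end{lemme}

\begin{proof}
Since $\ep>0$, the classical theory \cite[Chapter 8]{Gi} gives $\bar u\in C^1\cap H^2_{\loc}$ and $\dv(A\nabla\partial_i\bar u)=0$, where $A=D^2\bar F(\nabla\bar u)$. As $F_0$ is convex, $\dv(A\nabla\bar P)\ge0$. With $\xi_k=w_k(x_0)\cdot\nabla\bar u-h_k(x_0)$, we have
\[
S:=\sum_iA\nabla\partial_i\bar u\cdot\nabla\partial_i\bar u\ge(p-1)\sum_k(\xi_k)_+^{p-2}|\nabla\xi_k|^2.
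\]
Since $\nabla\bar P=\sum_k(\xi_k)_+^{p-1}\nabla\xi_k$, it follows that $|\nabla\bar P|^2\le C\bar PS$.

Let $B\Subset B_R$ be a ball and $M=\sup_B\bar P$. On $B$ we have $|\nabla\bar u|^2\le CM^{2/p}$ and $|A|\le CM^{1-2/p}$. For $\psi\in H^1_0(B)\cap L^\infty$, testing the equation for $\partial_i\bar u$ with $\psi^2\partial_i\bar u$ gives $\int S\psi^2\le4\int|\nabla\bar u|^2A\nabla\psi\cdot\nabla\psi$. Hence
\begin{equation}\label{cacc}
\int|\nabla\bar P|^2\psi^2\le CM^{1+2/p}\int A\nabla\psi\cdot\nabla\psi.
\end{equation}
Take $\psi=y\eta$, with $y=(\bar P-\ell)_+$ and $\eta\in C_c^\infty(B)$. Since $\bar P$ is a subsolution, $\int A\nabla\psi\cdot\nabla\psi\le\int y^2A\nabla\eta\cdot\nabla\eta$. So, for every level $\ell\geq0$,
\begin{equation}\label{level}
\int|\nabla(y^2)|^2\eta^2\le CM^2\int y^2|\nabla\eta|^2.
\end{equation}

We now run De Giorgi's iteration on \eqref{level}. After a dilation and a division by $M$, we may take $B=B_1$ and $M=1$. For $t>0$, set
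\[
y_n=(\bar P-\ell-t+2^{-n}t)_+,\qquad B^n=B_{1/2+2^{-n-1}},\qquad Y_n=\int_{B^n}y_n^2.
\]
The set $Z_n=B^n\cap\{y_{n+1}>0\}$ has measure at most $4^{n+1}t^{-2}Y_n$. Let $\eta_n$ be a cutoff between $B^{n+1}$ and $B^n$. The Sobolev inequality in $W^{1,1}$, the bound $y_{n+1}\le1$ and \eqref{level} give
\[
Y_{n+1}\le C|Z_n|^{\frac1d}\int|\nabla(y_{n+1}^2\eta_n)|\le C2^n|Z_n|^{\frac1d+\frac12}Y_n^{\frac12}\le C^{n+1}t^{-1-\frac2d}Y_n^{1+\frac1d}.
\]
So $Y_n\to0$ if $Y_0\le ct^{d+2}$, with $c$ small. As $Y_0\le\int_B(\bar P-\ell)_+$, we get, in the original variables,
\begin{equation}\label{DG}
\sup_{\frac12B}\bar P\le\ell+C\Big(\sup_B\bar P\Big)^{1-\theta}\Big(\fint_B(\bar P-\ell)_+\Big)^\theta.
\end{equation}
Taking $\ell=0$ and using Young's inequality, we find
\[
\sup_{B_r}\bar P\le\frac12\sup_{B_{r'}}\bar P+\frac{CR^dE}{(r'-r)^d}\qquad\text{for }0<r<r'\le\frac{7R}8.
\]
By \cite[Lemma 6.1]{Gi}, $\sup_{B_{3R/4}}\bar P\le CE$. The first claim now follows from \eqref{cacc}, with $\psi$ a cutoff, and the second from \eqref{DG}.
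\end{proof}

\begin{lemme}\label{lip}
Under Assumption \ref{A3} with $q<2$, $u$ is locally Lipschitz in $\Omega$.
\end{lemme}

\begin{proof}
Let $P=1+F(x,\nabla u)$, and let $P_r(x)$ be its mean on $B_r(x)$. Set $\alpha=1-d/s$ and $\beta=\alpha/(4d)$. Consider a ball $B_R=B_R(x_0)$ with $B_{2R}\Subset\Omega$, where $R\le1$ is so small that $r:=R^{1+\beta}\le R/8$. Let $\ell=\sup_{B_R}P_r\ge1$. We claim that
\begin{equation}\label{step}
P_{r/2}(x_0)\le(1+CR^{\beta\theta})\,\ell.
\end{equation}

A covering argument gives $\fint_{B_R}P\le C\ell$. Take $\ep=R$, and let $\bar u$ minimize $\int\bar F(\nabla\bar u)$ on $u+W_0^{1,p}(B_R)$. By minimality, $\fint_{B_R}\bar P\le C\ell$. We test the equations for $u$ and $\bar u$ with $u-\bar u$ and subtract. On $B_R$ we have
\[
|\nabla_zF(x,z)-\nabla F_0(z)|+|\nabla\bar F(z)-\nabla F_0(z)|\le CR(1+|z|)^{p-1}.
\]
Since $q\le s$, the H\"older and Poincar\'e inequalities give $\fint_{B_R}|f||u-\bar u|\le CR^\alpha\ell^{1/p}$. Thus
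\[
\fint_{B_R}\big(\nabla F_0(\nabla u)-\nabla F_0(\nabla\bar u)\big)\cdot(\nabla u-\nabla\bar u)\le CR^\alpha\ell.
\]
To each term of $F_0$ we apply the inequality $(a_+^{p-1}-b_+^{p-1})(a-b)\ge\frac4{p^2}(a_+^{p/2}-b_+^{p/2})^2$ \cite[Lemma 4.1]{H}. With the Cauchy--Schwarz inequality and $|F(x,\nabla u)-F_0(\nabla u)|\le CRP$, this yields
\begin{equation}\label{comp}
\fint_{B_R}|P-\bar P|\le CR^{\alpha/2}\ell.
\end{equation}

On $B_{R/4}$ we have $(\bar P-\ell)_+\le|\bar P-\bar P_r|+|\bar P_r-P_r|$. So the first estimate of Lemma \ref{frozen} and \eqref{comp} give
\[
\fint_{B_{R/4}}(\bar P-\ell)_+\le C\Big(\frac rR+R^{\alpha/2}\Big)\ell\le CR^\beta\ell.
\]
By the second estimate, $\bar P\le(1+CR^{\beta\theta})\ell$ on $B_{R/8}$. By \eqref{comp} again, the mean of $|P-\bar P|$ on $B_{r/2}$ is at most $C(R/r)^dR^{\alpha/2}\ell=CR^{\alpha/4}\ell$. This proves \eqref{step}.

Let $D\subset\Omega$ be compact. Take $r_0$ small, $r_n=2^{-n}r_0$ and $R_n=r_n^{1/(1+\beta)}$. Let $D_n$ be the closed neighborhood of $D$ of radius $\sum_{j\ge n}R_j$. By \eqref{step},
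\[
\sup_{D_{n+1}}P_{r_{n+1}}\le(1+CR_n^{\beta\theta})\sup_{D_n}P_{r_n}.
\]
The product of these factors converges. By Lebesgue's differentiation theorem, $P$ is essentially bounded on $D$.
\end{proof}

\subsection{The number of turns}

\begin{theo}\label{curved}
Under Assumption \ref{A3}, $\vr_k\in H^{1/2}_{\loc}(\Omega)$ and $\dv(\vr_kv_k)\in L^2_{\loc}(\Omega)$ for every $k$. There is an equilibrium $Q$ whose turn measure has a density in $L^2_{\loc}(\Omega)$. In particular, $Q$-almost every driver makes finitely many turns in each compact subset of $\Omega$.
\end{theo}

\begin{proof}
Extend $w_k$ and $h_k$ to bounded Lipschitz maps on $\RR^d$, and let $B\Subset\Omega$ be a ball. If $q=2$, Theorem \ref{separate} applies directly to \eqref{PDE}. If $q<2$, Lemma \ref{lip} shows that it applies on $B$ with $\phi_k(t)=\min(t_+,M)^{p-1}$, for $M$ large. This gives the regularity of $\vr_k=a_k^{-1/q}m_k$. We conclude by Theorem \ref{formula} with $U=\Omega$.
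\end{proof}

When free-flow travel times are positive and the boundary is far from the demand, the total mean number of turns is finite.

\begin{coro}\label{far}
Let $v_k,a_k,\delta_k$ be bounded and Lipschitz on $\RR^d$ and satisfy Assumptions \ref{A1} and \ref{A3} there, with $a_k,\delta_k\ge\delta_0>0$. Let $f\in L^s$, $s>d$, be supported in $B_1$. There is $R_0$ such that, whenever $\Omega\supset B_{R_0}$, some equilibrium has $\tau_Q(\Ob)<\infty$.
\end{coro}

\begin{proof}
Let $\Omega\supset B_2$. The optimal flow for the domain $B_2$ is admissible in $\Omega$. So the integral of $F(x,\nabla u)=\frac1p\sum_ka_k\vr_k^q$ is bounded independently of $\Omega$. De Giorgi's local bound \cite[Chapter 7]{Gi} then gives $\operatorname{osc}_{B_1}u\le C_0$, with $C_0$ independent of $\Omega$.

Let $Q$ be given by Theorem \ref{curved}. Since $f_\pm,\vr_k\in L^q$, approximating $u$ in $W^{1,p}$ by smooth functions shows that, $Q$-almost surely,
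\[
u(\gamma(1))-u(\gamma(0))=\sum_k\int_0^1(v_k\cdot\nabla u)(\gamma)\,\rho_k\,dt.
\]
On $\{\vr_k>0\}$ we have $v_k\cdot\nabla u\ge\delta_0$. So almost every curve has length at most $C_0/\delta_0$. With $R_0=2+C_0/\delta_0$, these curves stay in a fixed compact subset of $\Omega$.
\end{proof}

For curved streets, we do not know whether the mean number of turns near a smooth boundary is finite when the traffic reaches that boundary.

\section{Counterexamples}

Theorem \ref{curved} fails for H\"older directions. For $q>2$ it fails even for $C^1$ directions, although straight streets allow every $q$.

\begin{theo}
Let $\Omega=(-1,1)^2$, $N=3$ and $q>1$. There are directions $v_k$, a constant $a>0$ and $f\in C_c(\Omega)$ such that, for $g_k(m)=am^{q-1}+\frac12$, equilibria exist and all of them have an infinite mean number of turns in some compact subset of $\Omega$. The directions can be taken H\"older continuous of every exponent less than $1$. If $q>2$, they can be taken of class $C^1$.
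\end{theo}

\begin{proof}
Let $\chi(t)=\exp(-1/(1-4t^2))$ for $|t|<\frac12$, and $\chi(t)=0$ otherwise. All positive powers of $\chi$ are smooth. Let $\psi\ge0$ be continuous, with infinite variation on every neighborhood of $0$. For small $\ep>0$, set
\[
m(x)=\ep\chi(x_1)\chi(x_2)\psi(x_2),\qquad c=\tfrac12+m^{q-1},
\]
\[
v_1=(c,\sqrt{1-c^2}),\qquad v_2=(c,-\sqrt{1-c^2}),\qquad v_3=(-1,0).
\]
Take $a=1$, $\vr=(m,m,0)$ and $f=-\partial_1(2mc)\in C_c(\Omega)$. The mass of $f_\pm$ can be normalized afterwards, by multiplying $f$ and $\vr$ by some $\lambda>0$ and taking $a=\lambda^{1-q}$.

The potential $u=x_1$ satisfies $v_k\cdot\nabla u=g_k(\vr_k)$ for $k=1,2$, and $v_3\cdot\nabla u<g_3(0)$. By convexity, $\vr$ solves \eqref{B}. Monotone transport along each horizontal line, with $\rho_1=\rho_2$ and $\rho_3=0$, is an equilibrium.

Suppose that some equilibrium has a locally finite turn measure in $\Omega$. By Theorem \ref{formula}, $\mu_1-\mu_2=2\partial_2(m\sqrt{1-c^2})$ is a measure. So $m\sqrt{1-c^2}$ has bounded variation on almost every vertical line. But $t\mapsto t\sqrt{1-(\frac12+t^{q-1})^2}$ is bi-Lipschitz for small $t\ge0$. Hence $\psi$ has bounded variation near $0$, a contradiction.

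The directions are as regular as $\psi^{q-1}$. For the first claim, let $\psi-1$ be Takagi's function, which is nonnegative, nowhere differentiable, and H\"older of every exponent less than $1$. For $q>2$, take $\psi(t)=|t|^b\,|\sin(|t|^{-b})|$ with $b>1/(q-2)$. Its variation diverges like the harmonic series. On the other hand $\psi^{q-1}$ is $C^1$, with derivative $O(|t|^{b(q-2)-1})$ near $0$.
\end{proof}

Some condition on the demand is also necessary, even for straight streets. If $\vr_k\in L^1$ and $v_k\cdot\nabla\vr_k$ is a measure, this measure gives no mass to any line parallel to $v_k$. One sees this by testing with functions supported in thinner and thinner tubes around the line. Since $\sum_k\mu_k=-f$, a point source forces an infinite mean number of turns. Whether $f\in L^s$ with $1<s<2$ is enough for straight streets remains open.

\end{document}
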